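# Convergence of greedy coordinate descent for ℓ¹ minimization: a proof by linear algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Li and Osher that greedy coordinate descent converges to a minimizer of $E(u)=|u|_1+\lambda\|Au-f\|_2^2$. As in their paper, $\lambda>0$ and $A$ has no zero column. The minimizer need not be unique. We show that the whole sequence of iterates converges, at a geometric rate, whether the coordinate is chosen by the largest step or by the largest decrease of $E$. The proof rests on completing a square and on an inclusion between the kernels of two matrices. It uses no Hoffman bound, Łojasiewicz inequality or compactness argument.

## 1. Introduction

We consider the lasso problem

$$\min_{u\in\mathbb R^n}E(u)=|u|_1+\lambda\|Au-f\|_2^2, \tag{1}$$

where $\lambda>0$, $f\in\mathbb R^m$, and $A$ is an $m\times n$ matrix with no zero column. In compressed sensing, problems of this form are the inner steps of the Bregman method for basis pursuit [13]. There $m<n$, so $A$ has a kernel and (1) may have many solutions.

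**1.1. Greedy coordinate descent.** Li and Osher [7] solve (1) by minimizing exactly in one coordinate at a time, always choosing the coordinate that would move farthest. Their main result [7, Theorem 2.5] states that this method converges to a solution.

Their argument deduces from $u^{k+1}-u^k\to0$ that $(u^k)$ is a Cauchy sequence, which does not follow. Applied to subsequences, it does show that every cluster point is optimal, and this suffices when the solution is unique. In general one must also exclude a slow drift along the solution set. For related coordinate methods this is done in [6, 8, 12], with the help of Hoffman's bound for systems of linear inequalities [3] or error bounds that rest on it.

We prove the full statement using only linear equations. Vanishing steps do force convergence if the sequence approaches a *finite* set. We show that $Au^k$ approaches a finite set, at a distance bounded by a multiple of the greedy step.

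**1.2. Outline.** The proof occupies §§2.1–2.3 and is self-contained. In §2.4, which is independent of it, we treat the more general objectives of [7], for which we prove convergence of the values and optimality of cluster points. We compare the proof with earlier ones in §3 and conclude in §4.

## 2. The unconstrained problem

**2.1. The coordinate subproblem.** Absorbing $\sqrt{2\lambda}$ into $A$ and $f$ changes neither $E$ nor the method, so we take $\lambda=\frac12$. Let $a_i$ be the $i$th column of $A$, let $e_i$ be the $i$th standard basis vector, and put

$$w_i=\|a_i\|_2^2,\qquad w=\min_i w_i>0,\qquad p(u)=A^\top(f-Au).$$

With the other coordinates of $u$ fixed, the unique minimizer of $E$ in the $i$th coordinate is

$$\tilde u_i=\frac1{w_i}\operatorname{shrink}\big(w_iu_i+p_i(u)\big),\qquad \operatorname{shrink}(t)=\operatorname{sgn}(t)\max(|t|-1,0). \tag{2}$$

The vector $\tilde u=(\tilde u_1,\dots,\tilde u_n)$ is continuous in $u$, and $\tilde u_i$ does not depend on $u_i$. Reading (2) in the cases $u_i=0$ and $u_i\ne0$ gives

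$$u_i=\tilde u_i\quad\Longrightarrow\quad |p_i(u)|\le1\ \text{ and }\ |u_i|=p_i(u)\,u_i. \tag{3}$$

For any $y\in\mathbb R^m$, with $q=A^\top(f-y)$, completing the square gives

$$E(u)=\tfrac12\|Au-y\|_2^2+\sum_{i=1}^n\big(|u_i|-q_iu_i\big)+\tfrac12\big(\|f\|_2^2-\|y\|_2^2\big). \tag{4}$$

**Lemma 2.1.** *If $v_i=\tilde v_i$ for every $i$ with $u_i\ne v_i$, then*

$$E(u)-E(v)\ge\tfrac12\|A(u-v)\|_2^2.$$

*In particular, if $v=\tilde v$, then $v$ minimizes $E$.*

*Proof.* Take $y=Av$ in (4), so that $q=p(v)$. If $u_i=v_i$, the $i$th term of the sum is the same at $u$ and at $v$. Otherwise, by (3), it is nonnegative at $u$ and zero at $v$. □

**2.2. Greedy sweeps.** Start from any $u^0$. Step $k$ chooses an index $j$ and obtains $u^{k+1}$ from $u^k$ by replacing $u_j^k$ with $\tilde u_j^k$. Thus $u_j^{k+1}=\tilde u_j^{k+1}$. The two rules proposed in [7] are

$$j\in\arg\max_i|u_i^k-\tilde u_i^k|\qquad\text{and}\qquad j\in\arg\max_i\Delta E_i, \tag{5}$$

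where $\Delta E_i$ is the decrease of $E$ that updating coordinate $i$ would produce. Ties may be broken arbitrarily. The first rule is the one in [7, Theorem 2.5].

Put $d_k=\|u^k-\tilde u^k\|_\infty$. Lemma 2.1 gives $\Delta E_i\ge\frac w2(u_i^k-\tilde u_i^k)^2$ for every $i$. Hence, under either rule,

$$\|u^{k+1}-u^k\|_2\le d_k,\qquad E(u^k)-E(u^{k+1})\ge\tfrac w2\,d_k^2. \tag{6}$$

**2.3. Convergence of the iterates.** The next lemma supplies the finite set.

**Lemma 2.2.** *There are a finite set $Y\subset\mathbb R^m$ and a constant $C$ such that*

$$\min_{y\in Y}\|Au-y\|_2\le C\|u-\tilde u\|_\infty\qquad\text{for all }u\in\mathbb R^n.$$

*Proof.* Fix $s\in\{-1,0,1\}^n$ and consider the points $u$ with $\operatorname{sgn}\tilde u=s$. By (2),

$$u_i-\tilde u_i=\begin{cases}u_i,& s_i=0,\\[2pt] \big(a_i^\top Au-a_i^\top f+s_i\big)/w_i,& s_i\ne0.\end{cases}$$

So $u-\tilde u=M_su-b_s$ for a fixed vector $b_s$ and a fixed matrix $M_s$, whose $i$th row is either $e_i^\top$ or $a_i^\top A/w_i$. If $M_sh=0$, then every term of

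$$\|Ah\|_2^2=\sum_i h_i\,(a_i^\top Ah)$$

has a zero factor. Thus $\ker M_s\subset\ker A$, so $A=N_sM_s$ for some matrix $N_s$. Consequently

$$Au-N_sb_s=N_s(u-\tilde u).$$

Let $Y$ consist of the points $N_sb_s$, and take any $C\ge\max_s\|N_s\|_{\ell^\infty\to\ell^2}$. □

**Theorem 2.3.** *Let $\lambda>0$ and suppose that $A$ has no zero column. For every $f$ and $u^0$, greedy coordinate descent with either rule in (5) converges to a solution $\hat u$ of (1). Moreover, $\|u^k-\hat u\|_2=O(\rho^k)$ for some $\rho\in(0,1)$.*

*Proof.* **Step 1: $Au^k$ converges.** Since $E\ge0$, (6) gives $d_k\to0$. By Lemma 2.2, choose $y^k\in Y$ with $\|Au^k-y^k\|_2\le Cd_k$. Since also $u^{k+1}-u^k\to0$, we have $y^{k+1}-y^k\to0$. As $Y$ is finite, $y^k$ is eventually equal to a fixed $y$. Thus

$$r_k:=\|Au^k-y\|_2\le Cd_k\qquad\text{for large }k, \tag{7}$$

and $p(u^k)\to q:=A^\top(f-y)$. From now on we use (4) with this $y$ and $q$.

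**Step 2: the sum in (4) is eventually constant along the iterates.** Suppose step $k$ updates coordinate $j$. By (3), either $u_j^{k+1}=0$ or

$$p_j(u^{k+1})=\operatorname{sgn}u_j^{k+1}\in\{-1,1\}.$$

Each of the $n$ convergent sequences $p_i(u^k)$ can take the value $1$, or the value $-1$, infinitely often only if that value is its limit. So for large $k$ the second case forces $q_j=\operatorname{sgn}u_j^{k+1}$, and in both cases

$$|u_j^{k+1}|-q_ju_j^{k+1}=0.$$

From some time on, therefore, every step sets one term of the sum to zero and leaves the others unchanged. After that time each term changes at most once, so the sum is eventually constant.

**Step 3: the steps decay geometrically.** For large $k$, Step 2 together with (4), (6) and (7) gives

$$r_k^2-r_{k+1}^2=2\big(E(u^k)-E(u^{k+1})\big)\ge w\,d_k^2\ge\frac{w}{C^2}\,r_k^2.$$

We may assume $C^2>w$. With $\rho=(1-w/C^2)^{1/2}$, the display yields $r_{k+1}\le\rho r_k$ and $d_k\le r_k/\sqrt w$. Hence $d_k=O(\rho^k)$. By (6), $u^k$ converges to some $\hat u$, and

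$$\|u^k-\hat u\|_2\le\sum_{l\ge k}d_l=O(\rho^k).$$

The map $u\mapsto\tilde u$ is continuous and $d_k\to0$, so $\hat u$ is a fixed point of this map. By Lemma 2.1, $\hat u$ minimizes $E$. □

**Remark 1.** The factor $\rho$ can be chosen to depend only on $A$. Indeed, $M_s$ and $N_s$ do not involve $f$ or $u^0$. Multiplying $A$ by $\sqrt{2\lambda}$ leaves $M_s$ unchanged and multiplies both $w$ and $C^2$ by $2\lambda$. The constant in $O(\rho^k)$ may depend on $A$, $f$, $\lambda$ and the trajectory, and we do not estimate it.

**2.4. General separable objectives.** Li and Osher also consider

$$H(u)=F(u)+\sum_{i=1}^n g_i(u_i).$$

Their Theorem 2.1 says that coordinatewise minimizers are global minimizers. Their Theorem 2.3 concerns the largest-decrease rule. It is worded as convergence to a solution, while its proof, which uses the growth hypothesis in the form of bounded sublevel sets, establishes optimality of cluster points.

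For completeness we recover these two conclusions, without their assumptions of bounded second derivatives and strict convexity in each variable. The arguments are standard; see [11] for (a) and [1] for (b).

**Proposition 2.4.** *Let $F:\mathbb R^n\to\mathbb R$ be convex and differentiable, and let each $g_i:\mathbb R\to\mathbb R$ be convex.*

*(a) A point that minimizes $H$ in each coordinate separately minimizes $H$.*

*(b) Suppose $H$ has bounded sublevel sets. Under the largest-decrease rule, $H(u^k)\to\min H$ and every cluster point of $(u^k)$ is a minimizer. If the minimizer is unique, $u^k$ converges to it.*

*Proof.* (a) Let $z$ be such a point, $h\in\mathbb R^n$ and $0<t\le1$. By convexity of $g_i$,

$$0\le\frac{H(z+th_ie_i)-H(z)}t\le\frac{F(z+th_ie_i)-F(z)}t+g_i(z_i+h_i)-g_i(z_i).$$

Let $t\downarrow0$, sum over $i$, and use $\nabla F(z)^\top h\le F(z+h)-F(z)$. This gives $H(z)\le H(z+h)$.

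(b) The values $H(u^k)$ are nonincreasing, so $(u^k)$ is bounded. Let $z$ be any cluster point. By continuity $H(u^k)\downarrow H(z)$, and by the selection rule

$$H(z)\le H(u^{k+1})\le H(u^k+te_i)\qquad\text{for all }k,\ i\text{ and }t\in\mathbb R.$$

Passing to the limit along a subsequence gives $H(z)\le H(z+te_i)$, so (a) applies. Finally, a bounded sequence with only one cluster point converges. □

For general $H$ with several minimizers, we do not claim convergence of the whole sequence. For $H=E$ it is part of Theorem 2.3.

## 3. Comparison to other proofs

The two rules in (5) are exact-minimization forms of the Gauss–Southwell-$r$ and Gauss–Southwell-$q$ rules of Tseng and Yun [12]. They prove stationarity of cluster points for both rules, and linear convergence under an error bound for the $q$ rule and for cyclic rules. Dhillon, Ravikumar and Tewari [2] obtain an $O(1/k)$ rate for the objective values under the $r$ rule.

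Karimireddy, Koloskova, Stich and Jaggi [5] prove a linear rate for the values under the $r$ rule when the smooth part is strongly convex. They note that it extends to objectives satisfying the proximal Polyak–Łojasiewicz inequality, which holds for the lasso by way of Hoffman's bound [4]. They modify the update so that a coordinate stops at zero rather than crossing it, and then count good and bad steps. Our proof treats the unmodified update and needs neither that inequality nor that count.

The closest arguments in structure are those of Luo and Tseng [8], for smooth problems on a box, and of Khare and Rajaratnam [6], for cyclic descent with an ℓ¹ term. Both allow losses more general than a square. Both show that $Au^k$ converges and deduce that the signs or active bounds settle. Step 2 is a form of their idea; compare [6, Lemma 3.6]. Both then control the distance to the solution set, relying on Hoffman's bound. In [6], convergence of the iterates takes more than a dozen lemmas.

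Our simplification is to replace the study of the solution set by Lemma 2.2. Splitting a polyhedral map into finitely many pieces is the idea behind Robinson's error bound [10]. Combining vanishing steps with a finite set of possible limits appears, for objective values, in [9]. The difference here is that we estimate only $Au$, and we do not ask the points of $Y$ to come from solutions. We can therefore discard the inequalities that define each piece, which are what call for Hoffman's bound. What remains is the inclusion $\ker M_s\subset\ker A$. It gives both the convergence of $Au^k$ and the estimate (7), before anything is known about optimality.

Within [7], the proof of Theorem 2.5 relies on Theorem 2.1 and Lemma 2.4 of that paper. Here the standard inequality of Lemma 2.1 does the work of both, and Steps 1–3 supply the missing Cauchy property.

## 4. Conclusion

For the lasso with no zero column, both greedy methods of Li and Osher converge geometrically to a minimizer from any starting point, with no rank, uniqueness or nondegeneracy assumption. After finitely many steps, the energy along the iterates equals a constant plus $\frac12\|Au^k-y\|_2^2$, and each further step removes at least a fixed fraction of this square.

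## References

[1] B. Chen, S. He, Z. Li and S. Zhang, *Maximum block improvement and polynomial optimization*, SIAM J. Optim., **22** (2012), 87–107.

[2] I. Dhillon, P. Ravikumar and A. Tewari, *Nearest neighbor based greedy coordinate descent*, Advances in Neural Information Processing Systems, **24** (2011).

[3] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, **49** (1952), 263–265.

[4] H. Karimi, J. Nutini and M. Schmidt, *Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition*, arXiv:1608.04636, 2016.

[5] S. P. Karimireddy, A. Koloskova, S. U. Stich and M. Jaggi, *Efficient greedy coordinate descent for composite problems*, arXiv:1810.06999, 2018.

[6] K. Khare and B. Rajaratnam, *Convergence of cyclic coordinatewise ℓ₁ minimization*, arXiv:1404.5100, 2014.

[7] Y. Li and S. Osher, *Coordinate descent optimization for ℓ¹ minimization with application to compressed sensing; a greedy algorithm*, Inverse Probl. Imaging, **3** (2009), 487–503.

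[8] Z.-Q. Luo and P. Tseng, *On the convergence of the coordinate descent method for convex differentiable minimization*, J. Optim. Theory Appl., **72** (1992), 7–35.

[9] Z.-Q. Luo and P. Tseng, *Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem*, SIAM J. Optim., **2** (1992), 43–54.

[10] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., **14** (1981), 206–214.

[11] P. Tseng, *Convergence of a block coordinate descent method for nondifferentiable minimization*, J. Optim. Theory Appl., **109** (2001), 475–494.

[12] P. Tseng and S. Yun, *A coordinate gradient descent method for nonsmooth separable minimization*, Math. Program., **117** (2009), 387–423.

[13] W. Yin, S. Osher, D. Goldfarb and J. Darbon, *Bregman iterative algorithms for ℓ₁-minimization with applications to compressed sensing*, SIAM J. Imaging Sci., **1** (2008), 143–168.
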